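# Parameter Inference for Degenerate Diffusions with Missing or Staggered Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a highly degenerate diffusion, noise enters one component and reaches the others through successive integrations. We ask how much information each component carries, and whether it matters when it is recorded. For ergodic non-linear chains of any length, we prove local asymptotic normality when an arbitrary set of components, containing the smoothest one, is observed at high frequency, each on its own shifted grid. The design enters the Fisher information for the drift through the inverse Gram matrix of shifted Bernoulli polynomials. An explicit finite-difference estimator attains the bound for all drift parameters and comes arbitrarily close to it for the diffusion parameters. Two consequences follow. On a common grid, a parity rule decides exactly which components can be discarded without loss of drift information. For three-component models, recording everything simultaneously is the worst way to time complete observations. In a generalised Langevin equation, shifting one clock by $(3-\sqrt3)/6$ of a step multiplies the information on the force by $9/4$.

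## 1. Introduction

### 1.1. Models and Observation Designs

Consider a process $X=(X^0,\dots,X^m)$, with each *level* $X^j$ in $\mathbb R^d$, that solves

$$
\begin{aligned}
dX^0_t&=V_0(X_t,\theta)\,dt+\Sigma(X_t,\theta)\,dB_t,\\
dX^j_t&=V_j(X^{j-1}_t,\dots,X^m_t,\theta)\,dt,\qquad 1\le j\le m,
\end{aligned}\tag{1}
$$

where $B$ is a $d$-dimensional Brownian motion. For $m=2$ this is the class (Hypo-II) of Iguchi, Beskos and Graham (2024), with blocks of equal dimension. Those authors observe all three levels at times $i\Delta_n$, $0\le i\le n$. They estimate the parameters of $V_0,V_1,V_2$ at the rates $\sqrt{n\Delta_n}$, $\sqrt{n/\Delta_n}$, $\sqrt{n/\Delta_n^3}$. Their asymptotic precision matrix is block-diagonal and carries the constants $1$, $12$ and $720$.

With three levels, a hidden component can lie between two observed ones, as in the case study in their Section 4.2.1. This suggests a question: *which measurements are responsible for these rates and constants, and can the same number of measurements do better?*

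A *design* consists of a set $J\subseteq\{0,\dots,m\}$ with $m\in J$, and phases $\delta_j\in[0,1)$ for $j\in J$. The data are

$$
X^j_{s\Delta_n},\qquad j\in J,\quad s\in(\delta_j+\mathbb Z)\cap[0,n].\tag{2}
$$

The design is *synchronous* if all phases are equal. Throughout, $\Delta_n\to0$ and $n\Delta_n\to\infty$.

### 1.2. A Motivating Model

The quasi-Markovian generalised Langevin equation

$$
dq_t=p_t\,dt,\qquad dp_t=(-U'(q_t)+\lambda s_t)\,dt,\qquad ds_t=(-\lambda p_t-\alpha s_t)\,dt+\sigma\,dB_t\tag{3}
$$

has the form (1) with $(X^0,X^1,X^2)=(s,p,q)$. Call $\lambda$ and the parameters of $U$ the force parameters. They appear in the equation for $p$, so measurements of $p$ might seem indispensable.

We show that if $q$ and $s$ are recorded, then simultaneous measurements of $p$ add nothing, asymptotically, to the information on the force. If the clocks of $p$ and $s$ are offset by about $0.21\Delta_n$, the same measurements raise the constant $12$ to $27$.

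### 1.3. Related Works and Objectives

Contrast estimators for complete synchronous data are studied for $m=1$ by Ditlevsen and Samson (2019) and Gloter and Yoshida (2020). For $m=2$, Iguchi and Beskos (2023) relax the condition $n\Delta_n^2\to0$ of Iguchi et al. (2024) to $n\Delta_n^p\to0$. Estimation with a hidden rough component and $m=1$ is treated by Gloter (2006), Pokern et al. (2009), Samson and Thieullen (2012) and Pilipovic et al. (2024).

Lower bounds are known in fewer settings. Gobet (2002) proves local asymptotic normality (LAN) for elliptic ergodic diffusions. The closest results to ours are those of Gloter and Gobet (2008) and Fukasawa and Ogihara (2020). They concern diffusion parameters on a fixed time interval, with one integration, and show that observing both a diffusion and its integral doubles the information. Ogihara (2015) treats non-synchronous observations of elliptic diffusions. For linear systems, exact likelihoods for mixtures of point and integrated measurements are classical (Harvey and Stock, 1989). We know of no earlier efficiency bound for a hidden intermediate level, or for staggered observations of a degenerate diffusion.

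Our contributions are as follows.

(i) We prove LAN for every $m$ and every design, with explicit rates and Fisher information (Theorem 1).

(ii) We construct an estimator which shows that the bound is sharp. It needs neither filtering nor Itô–Taylor drift corrections (Theorem 2).

(iii) We determine which levels carry drift information in a synchronous design (Corollary 1).

(iv) We find the optimal phases for three-level models (Corollary 2).

Section 2 states the conditions and Section 3 constructs the residuals. Section 4 contains the main results, Section 5 evaluates them for model (3), and Section 6 concludes. Proofs are in the Appendix.

**Notation.** We write $\Delta=\Delta_n$ and measure time in steps, so that $X(s)=X_{s\Delta}$ and $W(s)=\Delta^{-1/2}B_{s\Delta}$. The true parameter is $\theta^\dagger$, and a function written without $\theta$ is evaluated there. The law of the data (2) is $\mathbb P_{n,\theta}$, the generator of (1) is $\mathcal L$, and $\partial_j$ is the Jacobian in $x^j$. The class $C_p^\infty$ consists of the smooth functions of $(x,\theta)$ whose derivatives of all orders grow polynomially in $x$, uniformly in $\theta$.

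## 2. Conditions on the Model

The observed levels cut the chain into segments. Set

$$
L=\{0\}\cup\{j+1:\ j\in J,\ j<m\},\qquad c(j)=\min\{c\in J:\ c\ge j\}.
$$

For $\ell\in L$, the only observed level in the segment $\{\ell,\dots,c(\ell)\}$ is the last one. Note that $|L|=|J|$. Put $A=\Sigma\Sigma^\top$.

**(C1)** The parameter set $\Theta$ is a product of compact convex sets, one per parameter block, with $\theta^\dagger$ in its interior. The functions $V_j$ and $\Sigma$ belong to $C_p^\infty$, and solutions do not explode. The matrices $\Sigma$ and $\partial_{j-1}V_j$, $1\le j\le m$, have bounded inverses.

**(C2)** (a) $V_j(x,\theta)=x^{j-1}$ for $j\notin L$.

(b) $\theta=((\beta_\ell)_{\ell\in L},\sigma)$, where blocks may be empty. For $\ell\in L\setminus\{0\}$, the function $V_\ell$ depends on $\theta$ only through $(\beta_{\ell'})_{\ell'\ge\ell}$. The matrix $\Sigma$ does not depend on $\beta_0$.

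**(C3)** The law of $X_0$ is continuous in total variation at $\theta^\dagger$. Under $\theta^\dagger$, $\sup_t\mathbb E|X_t|^p<\infty$ for all $p$. There is a probability measure $\nu$ such that $T^{-1}\int_0^Tf(X_t)\,dt\to\int f\,d\nu$ in probability under $\theta^\dagger$, for every continuous $f$ of polynomial growth.

**(C4)** For some $c_0>0$ and every $\ell\in L$, we have $\int|V_\ell(x,\theta)-V_\ell(x)|^2\,\nu(dx)\ge c_0|\theta-\theta^\dagger|^2$ whenever $\theta$ and $\theta^\dagger$ differ only in $\beta_\ell$. The same holds with $(A,\sigma)$ in place of $(V_\ell,\beta_\ell)$.

Condition (C2)(a) says that a hidden level is the time derivative of the next level. It only fixes a labelling of the hidden variables, by a change of coordinates familiar from control theory.

**Proposition 1.** *Under (C1), the map $y^j=\mathcal L^{c(j)-j}x^{c(j)}$, $0\le j\le m$, is a diffeomorphism that fixes the observed levels. It turns (1) into a system of the same form satisfying (C1) and (C2)(a). For $\ell\in L\setminus\{0\}$, the new $V_\ell$ involves only the parameters of the old $V_\ell,\dots,V_m$.*

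Thus, if each equation has its own parameters, $\beta_\ell$ collects those of segment $\ell\ge1$. If $0\notin J$, the parameters of the first segment must be split into those that enter the new $\Sigma$ and the rest. Section 5 gives an example. An initial density that is free of $\theta$ in the old coordinates meets the first requirement of (C3) in the new ones.

## 3. Residuals for a General Design

We first reconstruct the state from past observations. Let $\bar m=m+3$, $s\ge\bar m$ and $c=c(j)$. Let $\mathsf p$ be the polynomial of degree at most $c$ that interpolates $X^c(\cdot)$ at its last $c+1$ sampling times not exceeding $s$. Set

$$
\hat X^j(s)=\Delta^{j-c}\,\mathsf p^{(c-j)}(s).
$$

Next, for $\ell\in L$, write $c=c(\ell)$ and $k=c-\ell+1$. Let $M_\ell$ be the density of $1+\delta_c$ plus a sum of $k$ independent uniform variables on $[0,1]$. With $\nabla$ the unit forward difference, $\nabla^kf(1+\delta_c)=\int M_\ell f^{(k)}$. Define a finitely supported signed measure $w_\ell$ by $\int f\,dw_\ell=\int M_\ell\tilde f$, where $\tilde f$ is

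- the constant $f(0)$, if $\ell=0$;
- the piecewise linear interpolant of $f$ on $\delta_0+\mathbb Z$, if $\ell=1$;
- the polynomial interpolant of $f$ on $\delta_{\ell-1}+\{0,\dots,\ell\}$, if $\ell\ge2$.

The error $\mathcal E_\ell f=\int M_\ell f-\int f\,dw_\ell$ depends only on the values of $f$ on $[0,\bar m]$. It vanishes on polynomials of degree at most $\ell$. For $\bar m\le i\le n-\bar m$, the residuals are

$$
R_{\ell,i}(\theta)=\Delta^{1/2-\ell}\Big\{\Delta^{-k}\nabla^kX^c(i+1+\delta_c)-\int V_\ell(\hat X(i+s),\theta)\,w_\ell(ds)\Big\}.\tag{4}
$$

To describe their size, put

$$
S_0=\Sigma,\qquad S_j=(\partial_{j-1}V_j)S_{j-1},\qquad \rho_0=M_0,\qquad \rho_\ell(r)=\mathcal E_\ell\Big[\frac{(\cdot-r)_+^{\ell-1}}{(\ell-1)!}\Big]\quad(\ell\ge1).
$$

At $\theta^\dagger$, the normalised residual $\hat R_{\ell,i}(\theta)=S_\ell(\hat X(i),\theta)^{-1}R_{\ell,i}(\theta)$ is close to the Gaussian vector

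$$
\xi_{\ell,i}=\int\rho_\ell(r-i)\,dW(r).
$$

## 4. Parameter Inference

### 4.1. The Information Matrix

Let $\mathsf B_k$ be the Bernoulli polynomials and $P_k(r)=\mathsf B_k(r-\lfloor r\rfloor)/k!$. Attach to the design the periodic functions

$$
e_0=1,\qquad e_\ell(r)=P_\ell(\delta_{\ell-1}-r),\quad \ell\in L\setminus\{0\}.
$$

Their Gram matrix $G=(\int_0^1e_\ell e_{\ell'})_{\ell,\ell'\in L}$ is invertible, because they are piecewise polynomials of distinct degrees. The Fourier series $P_k(r)=-\sum_{v\ne0}(2\pi\mathrm iv)^{-k}e^{2\pi\mathrm ivr}$ gives

$$
G_{00}=1,\qquad G_{0\ell}=0,\qquad G_{\ell\ell'}=(-1)^{\ell'+1}P_{\ell+\ell'}(\delta_{\ell-1}-\delta_{\ell'-1}),\qquad \ell,\ell'\ge1.\tag{5}
$$

With $\psi_\ell=S_\ell^{-1}\partial_{\beta_\ell}V_\ell$, define $\Gamma=\operatorname{diag}(\Gamma^\beta,\Gamma^\sigma)$ by

$$
\Gamma^\beta_{\ell\ell'}=(G^{-1})_{\ell\ell'}\int\psi_\ell^\top\psi_{\ell'}\,d\nu,\qquad
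\Gamma^\sigma_{kk'}=\frac{|J|}2\int\operatorname{tr}\big(A^{-1}\partial_{\sigma_k}A\,A^{-1}\partial_{\sigma_{k'}}A\big)\,d\nu.\tag{6}
$$

Let $D_n$ be the diagonal matrix that multiplies $\beta_\ell$ by $\Delta^{\ell-1/2}$ and leaves $\sigma$ unchanged.

### 4.2. The Estimator

A preliminary estimator $\tilde\theta_n$ is computed by least squares, with earlier estimates plugged in at each stage.

1. For $\ell\in L\setminus\{0\}$ in decreasing order, minimise $\sum_i|R_{\ell,i}(\theta)|^2$ over $\beta_\ell$.
2. Minimise $\sum_i|\Upsilon_i\Upsilon_i^\top-A(\hat X(i),\theta)|^2$ over $\sigma$. Here $\Upsilon_i=\|M_0\|_{L^2}^{-1}\Delta^{-c-1/2}\nabla^{c+1}X^c(i+1+\delta_c)$ and $c=c(0)$.
3. Minimise $\sum_i|R_{0,i}(\theta)|^2$ over $\beta_0$.

We then take one scoring step. Fix an integer $K>2\bar m$. Let $\mathsf T$ be the Gram matrix of the $N'=|J|(K-2\bar m)$ functions $\rho_\ell(\cdot-i)$, with $\ell\in L$ and $\bar m\le i<K-\bar m$. It is invertible by Lemma 1. Put $H_k=\Sigma^{-1}\partial_{\sigma_k}\Sigma$ and

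$$
\begin{aligned}
Q_b(\theta)&=\sum_{(\ell,i),(\ell',i')}(\mathsf T^{-1})_{(\ell,i),(\ell',i')}\,\hat R_{\ell,bK+i}(\theta)\,\hat R_{\ell',bK+i'}(\theta)^\top,\\
U_{n,\ell}(\theta)&=\frac1{\sqrt n}\sum_{i=\bar m}^{n-\bar m}\psi_\ell(\hat X(i),\theta)^\top\sum_{\ell'\in L}(G^{-1})_{\ell\ell'}\hat R_{\ell',i}(\theta),\\
U_{n,\sigma_k}(\theta)&=\frac1{\sqrt n}\sum_{0\le b<\lfloor n/K\rfloor}\operatorname{tr}\big[H_k(\hat X(bK+\bar m),\theta)\,(Q_b(\theta)-N'I)\big].
\end{aligned}
$$

Let $\Gamma_K=\operatorname{diag}(\Gamma^\beta,(1-2\bar m/K)\Gamma^\sigma)$. Estimate it by $\hat\Gamma_n$, replacing $\theta^\dagger$ by $\tilde\theta_n$ and $\nu$ by the empirical law of the $\hat X(i)$. The estimator is

$$
\hat\theta_n=\tilde\theta_n+n^{-1/2}D_n\hat\Gamma_n^{-1}U_n(\tilde\theta_n).
$$

### 4.3. Asymptotic Results

**Theorem 1 (Local Asymptotic Normality).** *Assume (C1)–(C3) and one of the following:*

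*(a) $n\Delta_n^2\to0$;*

*(b) $n\Delta_n^p\to0$ for some $p$, and the strong mixing coefficients of $X$ under $\theta^\dagger$ satisfy $\int_0^\infty\alpha_X(t)^{1/2}dt<\infty$.*

*Then there are functions $\Xi_n$ of the data (2) such that, under $\theta^\dagger$, $\Xi_n\Rightarrow\mathscr N(0,\Gamma)$ and, for every $u$,*

$$
\log\frac{d\mathbb P_{n,\theta^\dagger+n^{-1/2}D_nu}}{d\mathbb P_{n,\theta^\dagger}}=u^\top\Xi_n-\tfrac12u^\top\Gamma u+o_{\mathbb P}(1).
$$

*The $\beta_\ell$-component of $\Xi_n$ can be taken to be $U_{n,\ell}(\theta^\dagger)-\mathbb EU_{n,\ell}(\theta^\dagger)$.*

Under (C4), $\Gamma$ is positive definite. By the convolution and minimax theorems (van der Vaart, 1998, Chapter 8), the optimal rates are then $\sqrt{n\Delta_n^{1-2\ell}}$ for $\beta_\ell$ and $\sqrt n$ for $\sigma$, and $\Gamma^{-1}$ is the efficiency bound. In particular, for $\ell\ge1$ the rate is set by the nearest observed level on the rough side, however many hidden levels follow it.

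**Theorem 2 (Attainment).** *Assume (C1)–(C4) and $n\Delta_n^2\to0$. Under $\theta^\dagger$,*

$$
\sqrt n\,D_n^{-1}(\hat\theta_n-\theta^\dagger)=\Gamma_K^{-1}U_n(\theta^\dagger)+o_{\mathbb P}(1)\Rightarrow\mathscr N(0,\Gamma_K^{-1}).
$$

*Hence all drift estimators are asymptotically efficient for every $K$. The asymptotic covariance of $\hat\sigma_n$ is $(1-2\bar m/K)^{-1}$ times the bound.*

The proofs are in Appendix C.

**Remark 1.** For $m=2$ and complete synchronous data, (5) gives $G^{-1}=\operatorname{diag}(1,12,720)$. Then $\Gamma$ is the precision matrix in Theorem 2 of Iguchi et al. (2024), so their asymptotic covariance equals the bound for that design. The factor $|J|$ in (6) extends the doubling found by Gloter and Gobet (2008).

### 4.4. Case Study – Hiding a Level

Suppose that the assumptions of Theorem 1 and (C4) hold for $J$, and let $j\notin J$. They also hold for $J\cup\{j\}$, with an empty block $\beta_{j+1}$ and the same rates. The two designs can therefore be compared directly.

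**Corollary 1 (Parity Rule).** *Let both designs be synchronous, and let $\beta_\ell$ be a non-empty block.*

*(i) If $\ell=0$ or $j-\ell$ is even, then observing $X^j$ changes neither the information $\Gamma^\beta_{\ell\ell}$ nor the efficiency bound for $\beta_\ell$.*

*(ii) Otherwise, observing $X^j$ multiplies $\Gamma^\beta_{\ell\ell}$ by a model-free constant strictly greater than one.*

For $m=2$, case (ii) never occurs. The velocity in (3) is superfluous for the force parameters, and the constant $720$ does not require observation of the rough level.

For $m=3$, the constant $(G^{-1})_{11}$ equals $12$ for $J=\{0,3\}$ and $J=\{0,1,3\}$. It equals $40$ for $J=\{0,2,3\}$ and $J=\{0,1,2,3\}$. So for the parameters of $V_1$ it is $X^2$ that is worth adding, while $X^1$ contributes nothing. When $0,2\in J$, the constant $(G^{-1})_{13}=1680$ couples $\beta_1$ with $\beta_3$. Block-diagonality of the information is thus special to short chains.

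### 4.5. Case Study – Staggering the Clocks

**Corollary 2.** *Under the assumptions of Theorem 1 and (C4), let $m=2$ and $J=\{0,1,2\}$. Put*

$$
\delta=\delta_0-\delta_1 \bmod 1,\qquad \mathsf B_3(\delta)=\delta(\delta-\tfrac12)(\delta-1),\qquad \gamma=\big(1-240\,\mathsf B_3(\delta)^2\big)^{-1}.
$$

*Then*

$$
\big((G^{-1})_{\ell\ell'}\big)_{\ell,\ell'=1,2}=\gamma\begin{pmatrix}12&1440\,\mathsf B_3(\delta)\\1440\,\mathsf B_3(\delta)&720\end{pmatrix}.
$$

*The efficiency bounds for $\beta_0$ and $\sigma$ do not depend on the phases. For each of $\beta_1$ and $\beta_2$, the bound lies between $1/\gamma$ times its synchronous value and that value. The lower end is attained if the other block is empty. The maximum of $\gamma$ is $9/4$, reached exactly at $\delta=(3\pm\sqrt3)/6$.*

The mechanism is visible in the model $ds=dW$, $dp=(s+g)\,dt$, $dq=p\,dt$, with $\Delta=1$ and $\delta_1=\delta_2=0$. Up to multiples of $W_{i+1}-W_i$, which telescope,

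$$
p_{i+1}-p_i-s_{i+\delta}=g+\int_i^{i+1}e_1\,dW,\qquad q_{i+1}-q_i-\tfrac12(p_i+p_{i+1})=\int_i^{i+1}e_2\,dW.
$$

The second quantity is a control variate for the first. At $\delta=0$ the two are uncorrelated by symmetry. At the optimal offset their squared correlation is $5/9$. For $m=1$ the matrix $G$ does not depend on the phases, so the effect requires a highly degenerate model.

## 5. Numerical Illustration

Take (3) with $U(q)=Dq^2/2$. Under $\nu$, the variables $q,p,s$ are independent centred Gaussians with variances $\sigma^2/(2\alpha)$ times $1/D,1,1$.

If $s$ is observed, then $\beta_0=\alpha$ and $\beta_1=(D,\lambda)$, and

$$
\Gamma^\beta_{00}=\frac1{2\alpha},\qquad \Gamma^\beta_{11}=\frac{(G^{-1})_{11}}{2\alpha\lambda^2}\operatorname{diag}(1/D,1).
$$

If $s$ is hidden, Proposition 1 replaces it by $y=\lambda s-Dq$, which solves

$$
dy=-\{\alpha y+(D+\lambda^2)p+\alpha Dq\}\,dt+\lambda\sigma\,dB.
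$$

The diffusion parameter is now $\lambda\sigma$, and $\beta_0=(D,\lambda,\alpha)$. The inverse of $\Gamma^\beta_{00}$ has diagonal entries $2\lambda^2D/\alpha$, $(D+\alpha^2)/(2\alpha)$ and $2\alpha$.

**Table 1.** Asymptotic bounds on relative standard deviations for $(D,\lambda,\alpha,\sigma)=(1,2,4,4)$, $n=2\times10^5$ and $\Delta=10^{-3}$.

| Observed | $D$ | $\lambda$ | $\alpha$ | $\sigma$ |
|---|---|---|---|---|
| $q$, or $(q,p)$ | 0.100 | 0.052 | 0.050 | 0.052 |
| $(q,s)$, any phases | $1.15\times10^{-4}$ | $5.8\times10^{-5}$ | 0.050 | $1.1\times10^{-3}$ |
| $(q,p,s)$, synchronous | $1.15\times10^{-4}$ | $5.8\times10^{-5}$ | 0.050 | $9.1\times10^{-4}$ |
| $(q,p,s)$, optimal offset | $7.7\times10^{-5}$ | $3.8\times10^{-5}$ | 0.050 | $9.1\times10^{-4}$ |

These are the settings of Iguchi et al. (2024, Section 5.2.1). From 50 simulated trajectories of $q$ alone, they report $0.1038$, $0.0533$, $0.0546$ and $0.0524$ for their Kalman-filter estimator. This is close to the first row.

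## 6. Conclusions and Future Directions

The value of a design can be read from (5) and (6). Each observed level $j<m$ contributes one Bernoulli function of degree $j+1$, shifted by its phase. A level helps to estimate the drift of another segment when its function, together with the others present, explains more of the error there. For diffusion parameters, every observed level contributes equally.

We have assumed that all levels have the same dimension and that the smoothest one is observed. These assumptions make the state locally reconstructible. Without them a filter with long memory enters, and our formula does not apply. Optimal phases for $m\ge3$, and designs with different frequencies for different levels, remain to be determined.

## Appendix A. Preliminaries

### A.1. Notation

Probabilities refer to $\theta^\dagger$ unless stated otherwise, and $\mathcal F_s=\sigma(X_0,W(r):r\le s)$. For random variables, $O(\epsilon_n)$ means that each $L^p$ norm is at most $C_p\epsilon_n$, uniformly in the time index. Constants may depend on $K$, except where we say otherwise.

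For a 1-periodic, locally square-integrable $h$ with mean $\bar h$, let $h_k$ be the mean-zero periodic $k$-fold primitive of $h-\bar h$. The Fourier series of $P_\ell$ gives

$$
h_\ell(\delta_{\ell-1})=-\int_0^1he_\ell,\qquad \ell\in L\setminus\{0\}.\tag{7}
$$

The *block data* of a path $y$ on $[0,K]$ are the full vector $y(K)$, together with the values $y^j(s)$ for $j\in J$ and $s\in(\delta_j+\mathbb Z)\cap(0,K)$. They are indexed by $N\le|J|K+m+1$ pairs $(j,s)$.

The corresponding functions $\kappa_{j,s}(r)=(s-r)_+^j/j!$ are linearly independent on $[0,K]$. Indeed, for $s<K$ only $\kappa_{j,s}$ has a jump in its $j$-th derivative at $s$, and the remaining functions are polynomials of distinct degrees. Let $\mathcal H$ be their span, and let $\varphi=(\varphi_1,\dots,\varphi_N)^\top$ be an orthonormal basis of $\mathcal H$.

Put $\mathsf Ny=(0,y^0,\dots,y^{m-1})$ and $\iota h=(h,0,\dots,0)$. Let $\mathcal Y[f]$ solve $y'=\mathsf Ny+f$ with $y(0)=0$. Since $\mathcal Y[\iota h]^j(s)=\int_0^K\kappa_{j,s}h$, there is an invertible linear function $\mathcal O$ of the block data such that

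$$
\mathcal O\mathcal Y[\iota h]=\int_0^K\varphi h.
$$

These operations act coordinatewise on $\mathbb R^d$-valued levels.

### A.2. Auxiliary Results

**Lemma 1.** *(i) The kernel $\rho_\ell$ is bounded and supported in $[0,\bar m]$, and $\sum_{i\in\mathbb Z}\rho_\ell(\cdot-i)=e_\ell$ a.e.*

*(ii) We have $\int\rho_\ell=0$ for $\ell\ge1$, and $\int_0^s\rho_1=0$ for $s\in\delta_0+\mathbb Z$.*

*(iii) The functions $\rho_\ell(\cdot-i)$, with $\ell\in L$ and $0\le i\le K-\bar m$, are linearly independent elements of $\mathcal H$.*

*Proof.* The integer translates of $M_\ell$ sum to one, which proves (i) for $\ell=0$. For $\ell\ge1$, exactness on polynomials gives the support, and Taylor's formula gives

$$
\mathcal E_\ell f=\int\rho_\ell\,df^{(\ell-1)}.\tag{8}
$$

Taking $f(r)=r^\ell$, and $f(r)=\min(r,s)$ when $\ell=1$, proves (ii). The measure $w_\ell$ has mass one and is carried by $\delta_{\ell-1}+\mathbb Z$. Hence, for periodic $h$,

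$$
\int\rho_\ell h=\mathcal E_\ell h_\ell=-h_\ell(\delta_{\ell-1})=\int_0^1he_\ell,
$$

which proves (i).

For (iii), with $c,k$ as in (4) and $\nabla$ acting on $s$,

$$
\rho_\ell=\nabla^k\kappa_{c,s}\big|_{s=1+\delta_c}-\int\kappa_{\ell-1,s}\,w_\ell(ds),
$$

the last term being absent for $\ell=0$. So the translates lie in $\mathcal H$. In a vanishing linear combination, take the largest $\ell$ present and differentiate $c(\ell)$ times away from the knots. All terms with smaller $\ell$ disappear. What remains is a finite combination of translates of one non-zero compactly supported function, so its coefficients vanish. ∎

From now on, $\varphi_1,\dots,\varphi_{N'}$ are chosen to span the functions that define $\mathsf T$. Note that $N-N'$ is bounded in $K$.

The next lemma is the source of $G^{-1}$. It identifies the shift of the noise that has the same visible effect as a constant change of drift.

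**Lemma 2.** *Let $g\in\mathbb R^{m+1}$ vanish outside $L$, and set $h^g=\sum_{\ell,\ell'}g_\ell(G^{-1})_{\ell\ell'}e_{\ell'}$. Then*

$$
\|\varphi^\top\mathcal O\mathcal Y[g]-h^g\|_{L^2[0,K]}\le C|g|,
$$

*with $C$ independent of $K$.*

*Proof.* For $\ell\ge1$, the function $e_\ell$ has degree $\ell\le m$. Only its derivative of order $\ell-1$ jumps, and it does so on $\delta_{\ell-1}+\mathbb Z$. Hence $h=h^g$ belongs to $\mathcal H$.

By construction, $\int_0^1he_\ell=g_\ell$ for $\ell\in L$. Define the periodic path

$$
y^j=h_{j+1}+g_{j+1}\quad(j<m),\qquad y^m=h_{m+1}-h_{m+1}(\delta_m).
$$

It solves $y'=\mathsf Ny+\iota h-g$. By (7), $y^j$ vanishes on $\delta_j+\mathbb Z$ for every $j\in J$.

Choose $\epsilon\in(0,1/2)$ so that no sampling time lies in $(0,\epsilon]\cup[1-\epsilon,1)$. Let $h^*=h$ on $[\epsilon,K-\epsilon]$ and $z=\mathcal Y[\iota h^*-g]$. A chain of integrators is controllable. We can therefore choose $h^*$ on the two end intervals so that $z(\epsilon)=y(\epsilon)$ and $z(K)=0$. By periodicity these choices do not depend on $K$, and $\|h^*-h\|_{L^2}\le C|g|$.

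Now $z=y$ on $[\epsilon,K-\epsilon]$, so all block data of $z$ vanish. Thus $\varphi^\top\mathcal O\mathcal Y[g]$ is the orthogonal projection of $h^*$ onto $\mathcal H$. Since $h\in\mathcal H$, the claim follows. ∎

Given a window $[s_0,s_0+K]$, call an $O(1)$ variable *even* or *odd* if it is a function of $X(s_0)$ and $W(s_0+\cdot)-W(s_0)$ with that parity in the second argument. Odd variables have zero mean given $\mathcal F_{s_0}$.

**Lemma 3.** *We have $\hat X^j(s)-X^j(s)=O(\Delta^{j+1/2})$ and*

$$
R_{\ell,i}=\int\rho_\ell(r-i)S_\ell(X(r))\,dW(r)+O(\Delta).\tag{9}
$$

*For $f\in C_p^\infty$ and $s_0+\bar m\le i\le s_0+K-\bar m$,*

$$
\begin{aligned}
f(\hat X(i))&=f(X(s_0))+\sqrt\Delta\,(\text{odd})+O(\Delta),\\
R_{\ell,i}&=S_\ell(X(s_0))\,\xi_{\ell,i}+\sqrt\Delta\,(\text{even})+O(\Delta).
\end{aligned}\tag{10}
$$

*Proof.* By induction, for $k\le j$ the function $\mathcal L^kx^j$ depends only on the levels $\ge j-k$. Its Jacobian in $x^{j-k}$ is $S_jS_{j-k}^{-1}$. So $X^j(\cdot)$ is $j$ times differentiable, with $j$-th derivative $\Delta^jF_j$, where $F_j=(\mathcal L^jx^j)(X(\cdot))$ satisfies

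$$
dF_j=\sqrt\Delta\,S_j(X)\,dW+\Delta\,(\mathcal L^{j+1}x^j)(X)\,ds.\tag{11}
$$

By (C2)(a), $X^j=\Delta^{j-c}(X^c)^{(c-j)}$ for $c=c(j)$. Interpolation is exact on polynomials of degree $c$. Taylor's formula therefore gives

$$
\hat X^j(s)-X^j(s)=\Delta^j\int_{s-m-1}^s\varkappa(r)\,dF_c(r)\tag{12}
$$

with a uniformly bounded deterministic kernel $\varkappa$. This proves the first claim.

For $\ell\ge1$, level $\ell-1$ is observed exactly at the nodes of $w_\ell$, and the higher levels have errors $O(\Delta^{\ell+1/2})$. Replacing $\hat X$ by $X$ in (4) thus costs $O(\Delta)$. The same is true for $\ell=0$.

After this replacement, for $\ell\ge1$, (8) turns the residual into $\Delta^{-1/2}\int\rho_\ell(r-i)\,dF_\ell(r)$. The drift part of (11) contributes $O(\Delta)$, because $\int\rho_\ell=0$ and the integrand varies by $O(\sqrt\Delta)$ over the window. For $\ell=0$, the residual is $\Delta^{-1/2}\int M_0(r-i)\,dX^0(r)-\sqrt\Delta\,V_0(X(i))$, and $\int M_0=1$. This proves (9).

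Finally, Itô's formula gives

$$
f(X(s))=f(X(s_0))+\sqrt\Delta\,(\partial_0f\,\Sigma)(X(s_0))\,(W(s)-W(s_0))+O(\Delta).
$$

Inserting this in (9), (11) and (12) gives (10). ∎

By Lemma 3 and (C3), averages of $f(X(bK),\theta)$, $f(X(i),\theta)$ or $f(\hat X(i),\theta)$ converge in probability to $\int f(x,\theta)\,\nu(dx)$, for $f\in C_p^\infty$. The convergence is uniform in $\theta$, because the Lipschitz constants of the averages are tight. We use this without further mention.

**Lemma 4.** *Let $s_i$ be distinct integers in $[0,n]$, and let $F_i$ be a function of $X(\cdot)$ on $[s_i,s_i+K]$. Suppose that $F_i=O(\epsilon_n)$ and $\mathbb E[F_i\mid\mathcal F_{s_i}]=O(\Delta)$. Then*

$$
n^{-1/2}\sum_iF_i=O(\epsilon_n+\sqrt n\,\Delta).
$$

*Under the mixing condition of Theorem 1(b), the variance of this normalised sum is at most $C(\epsilon_n^2+\Delta)$.*

*Proof.* Subtract the conditional means and split the sum according to $s_i \bmod K$. This yields $K$ martingales, to which Burkholder's inequality applies. The conditional means contribute $O(\sqrt n\,\Delta)$.

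By the Markov property, each conditional mean is a function of $X(s_i)$. Davydov's inequality $|\operatorname{Cov}(Y,Z)|\le C\alpha^{1/2}\|Y\|_4\|Z\|_4$ bounds the variance of their normalised sum by $C\Delta^2\sum_{k\ge0}\alpha_X(k\Delta)^{1/2}\le C\Delta$. ∎

## Appendix B. Proof of Proposition 1

The function $y^j$ depends only on $x^j,\dots,x^m$. Its Jacobian in $x^j$ is $\partial_{c-1}V_c\cdots\partial_jV_{j+1}$, with $c=c(j)$, and this has a bounded inverse. By Hadamard's global inverse theorem, $x^j\mapsto y^j$ is a diffeomorphism with a uniformly Lipschitz inverse. Inverting successively for $j=m,\dots,0$ gives an inverse map in $C_p^\infty$.

The new drift is $\mathcal Ly^j$. If $j\ge1$ and $j-1\notin J$, it equals $y^{j-1}$. If $j-1\in J$, then $y^{j-1}=x^{j-1}$, and the Jacobian of the drift in that variable is $(\partial_jy^j)\,\partial_{j-1}V_j$. The new diffusion coefficient is $(\partial_0y^0)\Sigma$. These matrices have bounded inverses. For $\ell\in L\setminus\{0\}$, neither $\mathcal Ly^\ell$ nor the inverse map on the levels $\ge\ell-1$ involves any coefficient other than $V_\ell,\dots,V_m$. ∎

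## Appendix C. Proof of Main Results

The lemmas stated here are proved in Appendix D.

### C.1. Proof of Theorem 1

We reveal the full state every $K$ steps, prove LAN for the enlarged experiment, and then remove the extra data. This augmentation is due to Gloter and Jacod (2001) and Gloter and Gobet (2008). The removal is an elementary instance of the principle studied by Le Cam and Yang (1988).

Fix $u$, and put $\theta_n=\theta^\dagger+n^{-1/2}D_nu$ and $\tau_n=n^{-1/2}$. For large $n$ we have $\tau_n\le\sqrt\Delta$. By (C3), we may give $X_0$ its $\theta^\dagger$-law under both parameters, at a cost $o(1)$ in total variation. Define

$$
\dot V_j=\sqrt n\,\Delta^{1/2-j}\{V_j(\cdot,\theta_n)-V_j\},\qquad \dot\Sigma=\sqrt n\,\{\Sigma(\cdot,\theta_n)-\Sigma\},
$$

and set $g^n=(S_j^{-1}\dot V_j)_j$ and $H^n=\Sigma^{-1}\dot\Sigma$. By (C2), these functions and their $x$-derivatives grow polynomially, uniformly in $n$. Moreover,

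$$
|g^n-g|+|H^n-H|\le o(1)(1+|x|)^C,\tag{13}
$$

where $g_\ell=\psi_\ell u_\ell$ for $\ell\in L$, $g_j=0$ otherwise, and $H=\sum_ku_{\sigma_k}H_k$.

Let $\zeta_{b,a}=\int_{bK}^{(b+1)K}\varphi_a(r-bK)\,dW(r)$. These are independent standard normal vectors in $\mathbb R^d$. Define $\bar U_n$ by

$$
u^\top\bar U_n=\frac1{\sqrt n}\sum_{0\le b<\lceil n/K\rceil}\Big\{\int_{bK}^{(b+1)K}h^g\cdot dW+\sum_{a\le N'}\big(\zeta_{b,a}^\top H\zeta_{b,a}-\operatorname{tr}H\big)\Big\},
$$

where $g$ and $H$ are evaluated at $X(bK)$.

**Lemma 5.** *Let $\Xi_n^K=U_n(\theta^\dagger)-\mathbb EU_n(\theta^\dagger)$. Then $\Xi_n^K-\bar U_n\to0$ in $L^2$, $|\mathbb EU_n(\theta^\dagger)|\le C\sqrt n\,\Delta$, and $\bar U_n\Rightarrow\mathscr N(0,\Gamma_K)$.*

To obtain an explicit likelihood, we condition on all but finitely many Gaussian coordinates. Let $\omega$ be a Brownian motion on $[0,K]$, and put $\zeta^\omega=\int\varphi\,d\omega$. Let $\zeta\in(\mathbb R^d)^N$ be standard normal and independent of $\omega$. Then

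$$
W=\omega+\int_0^\cdot\varphi^\top(\zeta-\zeta^\omega)\,dr\tag{14}
$$

is a Brownian motion with $\int\varphi\,dW=\zeta$. Call an event *negligible* if its probability is at most $C_p\Delta^p$ for every $p$, uniformly in the starting point under consideration. Since $n$ is bounded by a power of $1/\Delta$, a union of $n$ such events has vanishing probability.

**Lemma 6.** *Let $\eta>0$ be small enough, $\lambda_n=\Delta^{-\eta}$ and $|x|\le\lambda_n$. For large $n$ there exist an affine bijection $\mathcal A_x$ and a measurable function $\varrho(z,\tau)=\varrho_n(z,\tau;x,\omega)$ with the following properties.*

*(i) The $C^2$ norm of $\varrho$ on $\mathbb R^{dN}\times[0,1]$ is at most $\Delta^{1/4}$.*

*(ii) Start (1) at $x$ and drive it by (14), with parameter $\theta^\dagger$ if $\tau=0$ and $\theta_n$ if $\tau=\tau_n$. Outside a negligible event, its block data equal $\mathcal A_xT_\tau(\zeta)$, where*

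$$
T_\tau(z)=z+\tau\big(H^n(x)z+\mu^n(x)\big)+\varrho(z,\tau),\qquad \mu^n=\mathcal O\mathcal Y[g^n],
$$

*and $H^n$ acts on each of the $N$ components of $z$.*

**Step 1: a surrogate experiment.** Take independent copies $(\omega_b,\zeta_b)$, and build $W$ block by block through (14). Starting from $x_0=X_0$, generate the data of block $b$ as $\mathcal A_{x_b}T_\tau(\zeta_b)$, and let $x_{b+1}$ be the terminal state contained in them. If $|x_b|>\lambda_n$, take the data to be $\zeta_b$ for both values of $\tau$. Let $\tilde{\mathbb P}^0_n$ and $\tilde{\mathbb P}^1_n$ be the joint laws of $x_0$, the $\omega_b$ and these data, for $\tau=0$ and $\tau=\tau_n$ respectively.

By (C3), $\max_b|X(bK)|\le\lambda_n$ with probability tending to one. By Lemma 6, the surrogate with $\tau=0$ then coincides with the true augmented data, again with probability tending to one.

For $\tau\le\tau_n$ and small $\eta$, we have $\|\partial_zT_\tau-I\|\le C\Delta^{1/4}$. So $T_\tau$ is a diffeomorphism. The likelihood ratio of the surrogates is therefore $\tilde L=\prod_bL_b$, where $L_b=1$ if $|x_b|>\lambda_n$. Otherwise, with $z_\tau=T_\tau^{-1}T_0(\zeta_b)$, the change of variables formula gives

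$$
\log L_b=-\int_0^{\tau_n}\frac d{d\tau}\Big\{\tfrac12|z_\tau|^2+\log\det\partial_zT_\tau(z_\tau)\Big\}\,d\tau.
$$

Here

$$
\dot z_\tau=-(\partial_zT_\tau)^{-1}(H^nz_\tau+\mu^n+\partial_\tau\varrho),\qquad
\frac d{d\tau}\partial_zT_\tau(z_\tau)=H^n+\partial_\tau\partial_z\varrho+\partial_z^2\varrho\,\dot z_\tau.
$$

In particular, $|z_\tau-\zeta_b|\le\tau\lambda_n^C(1+|\zeta_b|)$, with $C$ independent of $\eta$. Put

$$
s^n(x,z)=z\cdot\mu^n(x)+\sum_{a\le N}\big(z_a^\top H^n(x)z_a-\operatorname{tr}H^n(x)\big).
$$

After decreasing $\eta$, the last three displays yield

$$
|\sqrt n\log L_b-s^n(x_b,\zeta_b)|\le\Delta^{1/4}\lambda_n^C(1+|\zeta_b|^2)\le\Delta^{1/8}(1+|\zeta_b|^2).
$$

Also $|\log L_b|\le n^{-1/2}\lambda_n^C(1+|\zeta_b|^2)$. Hence, on $\{|x_b|\le\lambda_n\}$, the variable $\sqrt n(L_b-1)-s^n(x_b,\zeta_b)$ has conditional $L^4$ norm at most $C\Delta^{1/8}$, given the earlier blocks. Its conditional mean is exactly zero, because $L_b$ is a ratio of positive densities.

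Define $s$ like $s^n$, with $g,H$ in place of $g^n,H^n$. Orthogonality of martingale differences and (13) give

$$
\sum_b(L_b-1)=Z_n+o_{\mathbb P}(1),\qquad Z_n=n^{-1/2}\sum_bs(X(bK),\zeta_b).
$$

The fourth-moment bounds and (C3) give, in probability,

$$
\max_b|L_b-1|\to0,\qquad \sum_b(L_b-1)^2\to v_K:=K^{-1}\int\mathbb Es(x,\zeta)^2\,\nu(dx).
$$

The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) now shows that

$$
\log\tilde L=Z_n-v_K/2+o_{\mathbb P}(1),\qquad Z_n\Rightarrow\mathscr N(0,v_K).\tag{15}
$$

By Le Cam's first lemma, $\tilde{\mathbb P}^1_n$ is contiguous to $\tilde{\mathbb P}^0_n$. So $\max_b|x_b|\le\lambda_n$ with probability tending to one under $\tilde{\mathbb P}^1_n$ too. Lemma 6 then couples this surrogate with the true process under $\theta_n$. Both surrogate laws of the augmented data are thus within $o(1)$ of the true laws in total variation.

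**Step 2: the score is almost observable.** The $b$-th increment of the martingale $\sqrt n(Z_n-u^\top\bar U_n)$ is

$$
\int\big(\varphi^\top\mathcal O\mathcal Y[g]-h^g\big)\cdot dW+\sum_{N'<a\le N}\big(\zeta_{b,a}^\top H\zeta_{b,a}-\operatorname{tr}H\big),
$$

where the integral is over block $b$. By Lemma 2, its variance is bounded uniformly in $K$. There are $\lceil n/K\rceil$ increments, so Lemma 5 gives

$$
\limsup_n\mathbb E|Z_n-u^\top\Xi_n^K|^2\le C/K,\tag{16}
$$

with $C$ independent of $K$. It follows that $v_K\to v:=u^\top\Gamma u$.

**Step 3: removing the extra data.** Let $\Lambda_n(u)$ be the log-likelihood ratio in Theorem 1. We claim that, for every $\epsilon>0$,

$$
\lim_{K\to\infty}\limsup_n\mathbb P\big(|\Lambda_n(u)-u^\top\Xi_n^K+v/2|>\epsilon\big)=0.\tag{17}
$$

Suppose not. Then the probability stays away from zero along pairs $(K,n)$ with $K\to\infty$, where $n$ may be chosen as large as we wish for each $K$. Put $F=\exp(u^\top\Xi_n^K-v/2)$. By Steps 1 and 2, we can choose the pairs so that:

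- the total variation errors of Step 1 tend to zero;
- $\tilde L-F\to0$ in $\tilde{\mathbb P}^0_n$-probability;
- $\log\tilde L\Rightarrow\mathscr N(-v/2,v)$.

Both $\tilde L$ and its limit have mean one, so $\tilde L$ is uniformly integrable. The variable $F$ is measurable for the $\sigma$-field $\mathcal G$ generated by the data (2). Hence, under $\tilde{\mathbb P}^0_n$ and for every constant $M$,

$$
\mathbb E\big|\tilde L-\mathbb E[\tilde L\mid\mathcal G]\big|\le2\,\mathbb E|\tilde L-F\wedge M|\le2\,\mathbb E(\tilde L-M)_++o(1).
$$

Therefore $\mathbb E[\tilde L\mid\mathcal G]-F\to0$ in probability. This conditional expectation is the likelihood ratio of the surrogates on $\mathcal G$. Changing both laws by $o(1)$ in total variation changes the ratio by $o_{\mathbb P}(1)$. So $e^{\Lambda_n(u)}-F\to0$ in probability. Since $\log F$ is tight, this is a contradiction, and (17) holds.

Let the $k$-th coordinate of $\Xi_n$ be $\Lambda_n(\mathbf e_k)+\Gamma_{kk}/2$, where $\mathbf e_k$ is the $k$-th unit vector, and set it to zero if this is infinite. By (17), $\Xi_n-\Xi_n^K\to0$ in probability when $n\to\infty$ and then $K\to\infty$. Lemma 5 gives $\Xi_n\Rightarrow\mathscr N(0,\Gamma)$, and (17) gives the expansion for every $u$. The drift components of $\Xi_n^K$ do not depend on $K$, which proves the last assertion. ∎

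### C.2. Proof of Theorem 2

Under the assumptions of Theorem 2, the following two lemmas hold.

**Lemma 7.** *The sequence $\tilde u_n=\sqrt n\,D_n^{-1}(\tilde\theta_n-\theta^\dagger)$ is tight.*

**Lemma 8.** *Uniformly for bounded $u$,*

$$
U_n(\theta^\dagger+n^{-1/2}D_nu)=U_n(\theta^\dagger)-\Gamma_Ku+o_{\mathbb P}(1).
$$

Lemma 7 implies $\hat\Gamma_n\to\Gamma_K$ in probability. Therefore

$$
\sqrt n\,D_n^{-1}(\hat\theta_n-\theta^\dagger)=\tilde u_n+\hat\Gamma_n^{-1}\{U_n(\theta^\dagger)-\Gamma_K\tilde u_n+o_{\mathbb P}(1)\}=\Gamma_K^{-1}U_n(\theta^\dagger)+o_{\mathbb P}(1).
$$

Lemma 5 gives the limit law, since $\mathbb EU_n(\theta^\dagger)\to0$. By Theorem 1, the drift components agree with those of $\Gamma^{-1}\Xi_n$ up to $o_{\mathbb P}(1)$. Le Cam's third lemma then shows that the drift estimators are regular, and they attain the bound. ∎

## Appendix D. Proof of Technical Results

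### D.1. Proof of Lemma 5

Compare the $i$-th summand of $U_{n,\ell}(\theta^\dagger)$ with $\psi_\ell(X(i))^\top\sum_{\ell'}(G^{-1})_{\ell\ell'}\xi_{\ell',i}$. By Lemma 3 the difference is $O(\sqrt\Delta)$. Since $\hat X(i)$ is $\mathcal F_i$-measurable, (9) shows that its mean given $\mathcal F_i$, and hence given $\mathcal F_{i-\bar m}$, is $O(\Delta)$.

Replacing $\hat R$ by $\xi$ in $Q_b$ gives $\bar Q_b=\sum_{a\le N'}\zeta_{b,a}\zeta_{b,a}^\top$. By (10) with $s_0=bK$, the $b$-th summand of $U_{n,\sigma_k}(\theta^\dagger)$ is

$$
\operatorname{tr}[H_k(X(bK))(\bar Q_b-N'I)]+\sqrt\Delta\,(\text{odd})+O(\Delta).
$$

In both cases the leading terms are centred, and Lemma 4 applies to the differences with $\epsilon_n=\sqrt\Delta$. This bounds $\mathbb EU_n(\theta^\dagger)$. Under either (a) or (b), it also shows that the centred, normalised sums of the differences vanish in $L^2$.

The sum of the leading drift terms is an Itô integral. By Lemma 1(i), its integrand differs from the one in $\sqrt n\,\bar U_n$ by $O(\sqrt\Delta)$, except on two end intervals of bounded length. The Itô isometry gives $\Xi_n^K-\bar U_n\to0$ in $L^2$.

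Finally, the increments of $\sqrt n\,u^\top\bar U_n$ have bounded fourth moments. Their conditional variance is

$$
K\sum_{\ell,\ell'}(G^{-1})_{\ell\ell'}\,g_\ell\cdot g_{\ell'}+\frac{N'}2\operatorname{tr}\big[(H+H^\top)^2\big].
$$

Since $H_k+H_k^\top=\Sigma^{-1}(\partial_{\sigma_k}A)\Sigma^{-\top}$, the martingale central limit theorem gives the covariance $\Gamma_K$. ∎

### D.2. Proof of Lemma 6

Write $\lambda=\lambda_n$. Exponents $C$ below depend neither on $\eta$ nor on the order $p$ of a moment. We rescale about the deterministic flow, as in Delarue and Menozzi (2010). Let $\phi'=\Delta V(\phi)$ with $\phi(0)=x$, where $V=(V_0,\dots,V_m)$. For small $\eta$, $|\phi-x|\le\Delta\lambda^C$ on $[0,K]$.

Consider (1) with coefficients $V_j+\tau\Delta^{j-1/2}\dot V_j$ and $\Sigma+\tau\dot\Sigma$. The values $\tau=0$ and $\tau=\tau_n$ give the two models of interest. Write $X=\phi+\mathsf DY$, where $(\mathsf Dy)^j=\Delta^{j+1/2}S_j(x)y^j$. Then

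$$
dY=\{\mathsf NY+\tau g^n(x)+\mathsf b(s,Y,\tau)\}\,ds+\iota\{I+\tau H^n(x)+\mathsf c(s,Y,\tau)\}\,dW,\tag{18}
$$

where, with $y^{-1}=0$,

$$
\begin{aligned}
\mathsf b^j&=S_j(x)^{-1}\Big(\Delta^{1/2-j}[V_j(\phi+\mathsf Dy)-V_j(\phi)]+\tau[\dot V_j(\phi+\mathsf Dy)-\dot V_j(x)]\Big)-y^{j-1},\\
\mathsf c&=\Sigma(x)^{-1}\big[(\Sigma+\tau\dot\Sigma)(\phi+\mathsf Dy)-(\Sigma+\tau\dot\Sigma)(x)\big].
\end{aligned}
$$

For $j\ge1$, $V_j$ depends only on the levels $\ge j-1$, and $(\partial_{j-1}V_j)S_{j-1}=S_j$. Taylor's formula therefore bounds $\mathsf b$, $\mathsf c$ and their $(y,\tau)$-derivatives up to order four by $\sqrt\Delta\,\lambda^C$, on $\{|y|\le2\lambda,\ |\tau|\le2\}$.

Let $\chi$ denote a smooth cut-off, equal to one on the unit ball and to zero outside the ball of radius two. Multiply $\mathsf b$ and $\mathsf c$ by $\chi(y/\lambda)$. For $0\le\tau\le\tau_n$, all coefficients of the modified equation other than $\mathsf NY$ are uniformly bounded. So $\sup_{s\le K}|Y(s)|$ has bounded moments of all orders. The modification thus changes the solution only on a negligible event.

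Now replace $dW$ by $d\omega+\varphi^\top z\,ds$ in the modified equation, and call the solution $Y(z,\tau)$. Let $\bar Y(z,\tau)$ be the solution with $\mathsf b=\mathsf c=0$. It is polynomial in $(z,\tau)$, and

$$
\mathcal O\bar Y(z-\zeta^\omega,\tau)=z+\tau(H^nz+\mu^n).
$$

The difference $E=Y-\bar Y$ solves

$$
dE=(\mathsf NE+\mathsf b+\iota\,\mathsf c\,\varphi^\top z)\,ds+\iota\,\mathsf c\,d\omega,\qquad E(0)=0,
$$

with $\mathsf b$ and $\mathsf c$ evaluated at $\bar Y+E$.

We use the standard theorem on stochastic flows (Kunita, 1990, Section 4.6). When the coefficients are smooth in the state and parameters, with bounded derivatives, the solution has a version that is smooth in the parameters. Its derivatives solve the formally differentiated equations. We apply it locally in the parameters $(z,\tau,x)$, which also gives joint measurability.

For $|z|\le4\lambda$ and $\tau\in[0,1]$, each differentiated equation is linear in its highest derivative, with uniformly bounded coefficients. Every forcing term contains $\mathsf b$, $\mathsf c$ or one of their derivatives as a factor. The Burkholder and Gronwall inequalities give, by induction on $k$,

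$$
\sup_{s\le K}\|\partial^k_{(z,\tau)}E(s)\|_p\le C_p\sqrt\Delta\,\lambda^C,\qquad 0\le k\le3.
$$

Apply Sobolev's inequality on unit cubes, with $p>dN+1$. It shows that the $C^2$ norm of $\mathcal OE$ on $\{|z|\le3\lambda\}\times[0,1]$ is $O(\sqrt\Delta\,\lambda^{C+1})$. For small $\eta$ this is $O(\Delta^{3/8})$.

Let $\Omega_x$ be the event that this norm is at most $\Delta^{1/3}$ and that $|\zeta^\omega|\le\lambda$. Its complement is negligible. The function

$$
\varrho(z,\tau)=\mathbf 1_{\Omega_x}\,\chi(z/\lambda)\,\mathcal OE(z-\zeta^\omega,\tau)
$$

satisfies (i) for large $n$.

For fixed $z$, the Cameron–Martin theorem shows that $Y(z,\tau)$ is almost surely the strong solution map of the modified equation evaluated at $\omega+\int_0^\cdot\varphi^\top z$. Given $\omega$, the variable $\zeta-\zeta^\omega$ has a density. By Fubini's theorem, we may therefore substitute $z=\zeta-\zeta^\omega$. Thus the solution driven by (14) satisfies $\mathcal OY=T_\tau(\zeta)$ on $\Omega_x\cap\{|\zeta|\le\lambda\}$. The block data of $X=\phi+\mathsf DY$ are an invertible affine function of $\mathcal OY$ that does not depend on $\tau$. This proves (ii). ∎

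### D.3. Proof of Lemma 7

Each stage minimises $\sum_i|\varepsilon_i+f_i(\theta^\dagger)-f_i(\theta)|^2$ over one block. For $\beta_\ell$, the regression function, the error and the target rate are

$$
f_i(\theta)=\int V_\ell(\hat X(i+s),\theta)\,w_\ell(ds),\qquad \varepsilon_i=\Delta^{\ell-1/2}R_{\ell,i},\qquad r_n=\Delta^{\ell-1/2}n^{-1/2}.
$$

For $\sigma$, they are $f_i(\theta)=A(\hat X(i),\theta)$, $\varepsilon_i=\Upsilon_i\Upsilon_i^\top-f_i(\theta^\dagger)$ and $r_n=n^{-1/2}$. We claim that

$$
\sup_\theta\Big|n^{-1}\sum_i\partial_\theta f_i(\theta)^\top\varepsilon_i\Big|=O_{\mathbb P}(r_n).\tag{19}
$$

Use Lemma 4 and Sobolev's inequality in $\theta$. It then suffices to show that the product of $\varepsilon_i/(\sqrt n\,r_n)$ with a first or second $\theta$-derivative of $f_i$ has mean $O(\Delta)$ given $\mathcal F_{i-\bar m}$, uniformly in $\theta$. There are four cases.

- For $\ell=0$, the derivative is $\mathcal F_i$-measurable, and (9) applies.
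- For $\ell\ge2$, it does not involve $x^0$. It is therefore $\mathcal F_i$-measurable up to $O(\Delta)$.
- For $\ell=1$, there is an additional term of order $\sqrt\Delta$. It is linear in the increments $W(i+s)-W(i)$ at the nodes $s$ of $w_1$, with $\mathcal F_i$-measurable coefficients. These increments are uncorrelated with $\xi_{1,i}$, by Lemma 1(ii).
- For $\sigma$, we have $\|M_0\|_{L^2}\Upsilon_i=R_{0,i}+\sqrt\Delta\,V_0(\hat X(i))$. By (10), the product is a conditionally centred term plus $\sqrt\Delta\,(\text{odd})+O(\Delta)$.

This proves (19).

The stages are ordered so that, by induction, all plugged-in estimates have error $O_{\mathbb P}(r_n)$. Let $t$ be the norm of the error in the current block. Compare the criterion at the minimiser with its value at the true block. By (19), the empirical mean square of $f_i(\tilde\theta_n)-f_i(\theta^\dagger)$ is at most $O_{\mathbb P}(r_n^2)+O_{\mathbb P}(r_n)\,t$.

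For a lower bound, write the change in the current block as an averaged Jacobian times the parameter error. The empirical Gram matrices of these Jacobians converge uniformly. By (C4), the same mean square is therefore at least $c_0t^2/4-O_{\mathbb P}(r_n^2)$, with probability tending to one. Hence $t=O_{\mathbb P}(r_n)$. ∎

### D.4. Proof of Lemma 8

Let $\theta=\theta^\dagger+n^{-1/2}D_nu$. Here $o(1)$ denotes terms whose supremum over bounded $u$ tends to zero in every $L^p$, uniformly in the time index. By (C2),

$$
R_{\ell,i}(\theta)=R_{\ell,i}-n^{-1/2}\{(S_\ell g_\ell)(X(i))+o(1)\}.
$$

The drift part of $U_n$ has the form $n^{-1/2}\sum_{i,\ell}\Phi_\ell(\hat X(i),\theta)R_{\ell,i}(\theta)$, with $\Phi_\ell\in C_p^\infty$. The change in the residuals contributes $-\Gamma^\beta u_\beta+o_{\mathbb P}(1)$. The change in the weights contributes at most

$$
|\theta-\theta^\dagger|\,\sup_{\theta'}\Big|n^{-1/2}\sum_{i,\ell}\partial_\theta\Phi_\ell(\hat X(i),\theta')R_{\ell,i}\Big|.
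$$

The supremum is tight, by (9), Lemma 4 and Sobolev's inequality. So this contribution is $o_{\mathbb P}(1)$.

For the diffusion part, note that $S_\ell$ and $H_k$ do not depend on $\beta_0$. The other drift blocks move by $o(n^{-1/2})$, and $\sigma$ enters $S_\ell$ only through $\Sigma$. Therefore

$$
\begin{aligned}
\hat R_{\ell,i}(\theta)&=\hat R_{\ell,i}-n^{-1/2}\{g_\ell+H\xi_{\ell,i}+o(1)\},\\
Q_b(\theta)&=Q_b-n^{-1/2}\{H\bar Q_b+\bar Q_bH^\top+(\text{odd})+o(1)\},
\end{aligned}
$$

with $g$ and $H$ evaluated at the start of the block. The change in $H_k$ is $n^{-1/2}\{\partial_\sigma H_k\,u_\sigma+o(1)\}$, and to leading order it multiplies the centred matrix $\bar Q_b-N'I$. The conditionally centred terms average to zero. What remains converges to

$$
-\frac{N'}K\int\operatorname{tr}[H_k(H+H^\top)]\,d\nu=-(\Gamma_Ku)_{\sigma_k}.\qquad∎
$$

## Appendix E. Proofs for the Case Studies

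*Proof of Corollary 1.* In a synchronous design, for $\ell,\ell'\ge1$,

$$
G_{\ell\ell'}=\sum_{v\ne0}(2\pi\mathrm iv)^{-\ell}(-2\pi\mathrm iv)^{-\ell'}.
$$

This vanishes when $\ell+\ell'$ is odd. So $G$ and $\Gamma^\beta$ split into three diagonal blocks: the index $0$, the odd indices and the positive even indices. Observing level $j$ adds the index $j+1$ and affects only its block. This proves (i).

Within a parity class, $G$ equals $(\sum_{v\ge1}v^{-\ell}v^{-\ell'})$ up to non-zero row and column factors. By the Cauchy–Binet formula, every minor of this matrix is a sum of products of two generalised Vandermonde determinants. These are non-zero and have the same sign (Karlin, 1968). Hence no entry of the inverse of the block vanishes.

Let $\tilde G$ be the matrix of the larger design. In case (ii), the block inversion formula gives

$$
(\tilde G^{-1})_{\ell\ell}-(G^{-1})_{\ell\ell}=\frac{\big((\tilde G^{-1})_{\ell,j+1}\big)^2}{(\tilde G^{-1})_{j+1,j+1}}>0.\qquad∎
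$$

*Proof of Corollary 2.* By (5), $G_{11}=1/12$, $G_{22}=1/720$ and $G_{12}=-\mathsf B_3(\delta)/6$. Inversion gives the stated matrix. The blocks of $\beta_0$ and $\sigma$ are decoupled from the others and do not involve the phases.

Put $\Psi_\ell=\int\psi_\ell^\top\psi_\ell\,d\nu$. Since $g_\ell=\int_0^1h^ge_\ell$, the Cauchy–Schwarz inequality gives $|g_\ell|^2\le G_{\ell\ell}\int_0^1|h^g|^2$. Integrating against $\nu$ yields $u_\ell^\top\Psi_\ell u_\ell\le G_{\ell\ell}\,u^\top\Gamma u$ for all $u$. Consequently, for $\ell=1,2$, in the order of symmetric matrices,

$$
\gamma^{-1}G_{\ell\ell}\Psi_\ell^{-1}=(\Gamma^\beta_{\ell\ell})^{-1}\preceq(\Gamma^{-1})_{\ell\ell}\preceq G_{\ell\ell}\Psi_\ell^{-1}.
$$

The right-hand side is the synchronous bound. The first inequality is an equality when the other block is empty. Finally, $\mathsf B_3(\delta)^2$ attains its maximum $1/432$ on $[0,1]$ exactly at $\delta=(3\pm\sqrt3)/6$. There $\gamma=(1-5/9)^{-1}=9/4$. ∎
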